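\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\U}{\mathcal U}
\newcommand{\e}{\epsilon}
\def\<{\langle}
\def\>{\rangle}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title[A Minty--Browder theorem for two criteria]{An Exact Minty--Browder Theorem for Weak Vector Equilibrium Problems with Two Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider two uniformly continuous operators on a nonempty closed convex subset $K$ of a Hilbert space. Assume that on every pair of points at least one of them satisfies the strong monotonicity inequality, with a fixed constant. We prove that the corresponding weak vector variational inequality has an exact solution, also after adding a Lipschitz cone-convex term. The set $K$ may be unbounded, no weak continuity is assumed, and the dual problem may be unsolvable. As an application, if two uniformly continuous self-maps of $K$ form a contractive family in the sense of Stein, then a convex combination of them has a fixed point. The existence theorem fails if the exponent $2$ in the monotonicity inequality is replaced by any $p>2$, and it fails for three operators.
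\end{abstract}

\maketitle

\section{Introduction}

Let $K$ be a convex subset of a space $X$, and let the space $Z$ be ordered by a cone $C$ with nonempty interior. Weak vector equilibrium problems, which go back to Giannessi \cite{G}, were placed by L\'aszl\'o \cite{L1} in a primal-dual model governed by a trifunction $F$. We consider
$$F(x,y,z)=\<Az,y-x\>+\varphi(y)-\varphi(x),$$
where $A:K\to L(X,Z)$ and $\varphi:K\to Z$. The primal problem asks for $x_0\in K$ such that
\begin{equation}\label{p1}
\<Ax_0,y-x_0\>+\varphi(y)-\varphi(x_0)\notin-\inte C,\quad\forall y\in K,
\end{equation}
and the dual problem asks for $x_0\in K$ such that
\begin{equation}\label{p2}
\<Ay,y-x_0\>+\varphi(y)-\varphi(x_0)\notin-\inte C,\quad\forall y\in K.
\end{equation}

In infinite dimensions there are two standard ways to solve \eqref{p1}. One assumes some continuity with respect to the weak topology and applies Ky Fan's lemma directly \cite{L1,L2}. The other assumes $C$-monotonicity or pseudomonotonicity and passes through \eqref{p2}, see \cite{BHS,CY,L1,YY}. Now $C$-monotonicity, that is $\<Ax-Ay,x-y\>\in C$, requires all the criteria to be monotone, while \eqref{p1} requires only one criterion to be nonnegative at each $y$. Written in the order relation of the problem itself, strong monotonicity reads
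\begin{equation}\label{sm}
\<Ax-Ay,x-y\>-c\|x-y\|^2e\notin-\inte C,\quad\forall x,y\in K,
\end{equation}
with $c>0$ and $e\in\inte C$. For $C=\R^n_+$ this says that on each pair of points some component of $A$ is strongly monotone, and the component may change with the pair. For $n=1$ we are in the setting of the theorems of Minty \cite{Mi} and Browder \cite{B2}. It is natural to ask whether \eqref{sm} still gives a solution when $n>1$.

Our main result, Theorem \ref{main}, is the following. \emph{If $X$ is a Hilbert space, $K$ is nonempty, closed and convex, $\dim Z\le2$, $C$ is closed, convex and pointed, $A$ is uniformly continuous and satisfies \eqref{sm}, and $\varphi$ is Lipschitz and $C$-convex, then \eqref{p1} has a solution.} We know of no earlier existence theorem under \eqref{sm} alone. Under these hypotheses the dual problem can be unsolvable and every scalarization of $A$ can fail to be monotone (Remark \ref{dual}). The exponent in \eqref{sm} is critical: with $\|x-y\|^p$, $p>2$, the conclusion is false, even for Lipschitz operators on bounded sets (Theorem \ref{exp}). This has no counterpart for one criterion, where any exponent will do.

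There is a consequence in metric fixed point theory. A finite family of self-maps of a metric space is \emph{contractive} if there is $k<1$ such that every pair of points is contracted, with factor $k$, by some member of the family. Stein \cite{St} conjectured that on a complete space some composition of the members has a fixed point. Austin \cite{Au} disproved this with two maps, and Mili\'cevi\'c \cite{M1} did so on a compact space. Positive results are known for two or three commuting maps \cite{Au,M2}. We show that for two uniformly continuous maps on a closed convex subset of a Hilbert space the statement becomes true, without commutativity, when compositions are replaced by convex combinations (Corollary \ref{fix}).

The proof starts from a continuum of Galerkin solutions joining the two criteria. We pass to weak limits and retain the pairing between them, as is done with the types of Krivine and Maurey \cite{KM}. This gives a separately continuous kernel which should change sign along the diagonal. Its restriction to the diagonal is discontinuous, so the intermediate value theorem does not apply. We use a winding number instead, and show that it vanishes by removing slices, in the manner of a dentability argument.

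Section 2 contains the preliminaries and Section 3 the theorem on winding numbers. In Section 4 we prove the existence theorem, and in Section 5 we show that the exponent and the number of criteria cannot be increased. Section 6 contains the applications.

\section{Preliminaries}

Throughout, $X$ is a real Hilbert space, $K\subseteq X$ is nonempty, closed and convex, and $Z$ is a finite dimensional space with a closed, convex and pointed cone $C$. We fix $e\in\inte C$. A map $\varphi:K\to Z$ is $C$-convex if $t\varphi(x)+(1-t)\varphi(y)-\varphi(tx+(1-t)y)\in C$ for all $x,y\in K$ and $t\in[0,1]$.

\begin{definition}
The operator $A:K\to L(X,Z)$ is \emph{weakly $C$-monotone} if $\<Ax-Ay,x-y\>\notin-\inte C$ for all $x,y\in K$. It is \emph{weakly $C$-monotone of order $p$} if there is $c>0$ such that $\<Ax-Ay,x-y\>-c\|x-y\|^pe\notin-\inte C$ for all $x,y\in K$.
\end{definition}

If $\dim Z=2$, we may take $Z=\R^2$, $C=\R^2_+$ and $e=(1,1)$. Then $A=(A_0,A_1)$ with $A_i:K\to X$, and $\varphi=(\varphi_0,\varphi_1)$. The case $\dim Z=1$ is included by taking equal components. For any pair of objects indexed by $0$ and $1$, the index $t\in[0,1]$ denotes their convex combination; for instance $A_t=(1-t)A_0+tA_1$. If $\varphi$ is $C$-convex, the separation theorem shows that $x_0$ solves \eqref{p1} if and only if, for some $t\in[0,1]$,
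\begin{equation}\label{sc}
\<A_tx_0,y-x_0\>+\varphi_t(y)-\varphi_t(x_0)\ge0,\quad\forall y\in K.
\end{equation}

Besides Kirszbraun's extension theorem for Lipschitz maps between Hilbert spaces, we use two known results.

\begin{lemma}[Browder \cite{B1}]\label{bro}
Let $M$ be a nonempty compact convex subset of a Euclidean space and let $\Phi:[0,1]\times M\to M$ be continuous. Then $\{(t,x):\Phi(t,x)=x\}$ contains a compact connected set meeting both $\{t=0\}$ and $\{t=1\}$.
\end{lemma}

\begin{lemma}[Stegall \cite{Ste}]\label{ste}
Let $F$ be a nonempty closed bounded subset of a Hilbert space $Y$, let $\tau\in Y^*$ and $\delta>0$. There are $\tau'\in Y^*$ with $\|\tau'-\tau\|\le\delta$ and a maximizer $p^*$ of $\tau'$ on $F$ to which every maximizing sequence converges in norm.
\end{lemma}

Limits of Galerkin solutions need not be joined by arcs, so we need a substitute for paths. Fix a free ultrafilter $\U$ on $\mathbb N$. The phrase \emph{for most $n$} means for all $n$ in some member of $\U$. We use the following \emph{diagonal argument}. If each of the properties $\mathcal P_1(n),\mathcal P_2(n),\dots$ holds for most $n$, then $\mathcal P_{m(n)}(n)$ holds for most $n$, for some $m(n)$ with $\lim_\U m(n)=\infty$. Indeed, take the largest $m\le n$ for which $\mathcal P_1(n),\dots,\mathcal P_m(n)$ all hold.

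Let $\Lambda$ be the group of real sequences modulo those with $\U$-limit $0$. It is totally ordered by $[a_n]<[b_n]\iff\lim_\U(b_n-a_n)\in\,]0,+\infty]$. It contains $\R$ and the group $\Z^*$ of classes of integer sequences. Distinct elements of $\Z^*$ differ by at least $1$. For $\theta=[\theta_n]$ we put $e^{i\theta}=\lim_\U e^{i\theta_n}$, so that $e^{i\theta}=1$ exactly when $\theta\in2\pi\Z^*$.

\begin{definition}
A \emph{path} in a compact metric space $(\Omega,\varrho)$ is a sequence of maps $\gamma_n$ from finite intervals of integers into $\Omega$, such that
$$\lim_\U\max_k\varrho(\gamma_n(k),\gamma_n(k+1))=0.$$
A \emph{time} is a sequence $u=(u_n)$ with $u_n$ in the domain of $\gamma_n$; sequences that agree for most $n$ are identified. We put $\gamma u=\lim_\U\gamma_n(u_n)$. The set $\T$ of times is totally ordered, and its closed intervals $[u,u']$ are called \emph{segments}.
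\end{definition}

By the diagonal argument, the image of a segment is compact.

Let $\phi:\Omega\to\mathbb C$ be continuous, with no zero on $\gamma\T$. For most $n$ we can choose arguments $\theta_n(k)$ of $\phi(\gamma_n(k))$ whose consecutive differences tend to $0$ uniformly along $\U$. We call $\theta(u)=[\theta_n(u_n)]\in\Lambda$ a \emph{lift} of $\phi$. It satisfies $e^{i\theta(u)}=\phi(\gamma u)/|\phi(\gamma u)|$, and it is unique up to a constant in $2\pi\Z^*$. A difference of lifts is a lift of the quotient.

Lifts have the \emph{intermediate value property} on segments, as one sees by taking for each $n$ the first index at which $\theta_n$ passes the prescribed value. In particular, if $\phi\circ\gamma$ omits a ray from the origin on a segment, then on that segment $\theta$ stays between two consecutive arguments of the ray.

Moving each $\gamma_n(k)$ to a nearest point of $\gamma\T$ changes neither the points $\gamma u$ nor the lifts. So we may assume, whenever convenient, that the $\gamma_n$ take values in $\gamma\T$.

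Let $\alpha$ be a continuous argument of $\phi$ on an open set $N$. For $\gamma u\in N$, the \emph{index} of $\theta$ relative to $\alpha$ is
$$k(u)=\frac{\theta(u)-\alpha(\gamma u)}{2\pi}\in\Z^*.$$
Let $G\subseteq N$ be closed and nonempty. A time $u$ with $\gamma u\in G$ is a \emph{$G$-time}. A \emph{gap} of a segment $J$ is a maximal order-convex subset of $J$ without $G$-times. A property holds \emph{near $G$} on a set of times if, for some $\delta>0$, it holds at all times $u$ of that set with $\varrho(\gamma u,G)<\delta$.

\begin{lemma}\label{gap}
Let the segment $J$ contain a $G$-time. Then the following statements hold.
\begin{itemize}
\item[(a)] Every gap contains times $u$ with $\varrho(\gamma u,G)$ arbitrarily small.
\item[(b)] If $k=k_0$ at all $G$-times of $J$, then $k=k_0$ near $G$ on $J$.
\item[(c)] If $k$ is constant near $G$ on each gap, then it is constant near $G$ on $J$.
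\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $u$ lie in a gap and let $0<\delta<\varrho(\gamma u,G)$. Go from $u_n$ towards a fixed $G$-time of $J$, and stop at the first index mapped within distance $\delta$ of $G$. The resulting time $v$ has $\varrho(\gamma v,G)=\delta$, and the distance to $G$ is at least $\delta$ between $u$ and $v$.

(b) The index is represented by the integers $k_n=(\theta_n-\alpha\circ\gamma_n)/2\pi$. If there were times $u^m\in J$ with $\varrho(\gamma u^m,G)<1/m$ and $k(u^m)\ne k_0$, the diagonal argument would give a $G$-time in $J$ with index different from $k_0$.

(c) By (b), it is enough to exclude $G$-times $g<g'$ in $J$ with $k(g)\neq k(g')$. Suppose that they exist. Choose $m_0$ so that the closed $1/m_0$-neighbourhood of $G$ lies in $N$. For most $n$, the function $k_n$ takes equal values at consecutive indices mapped into this neighbourhood. Choose $M_n$ with $\lim_\U M_n=\infty$ such that $\gamma_n(g_n)$ and $\gamma_n(g'_n)$ are within $1/M_n$ of $G$.

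For $m=M_n,M_n-1,\dots,m_0$ choose successively nested intervals $[a^m_n,b^m_n]\subseteq[g_n,g_n']$. Each is taken minimal among the subintervals of the preceding one whose ends are mapped within $1/m$ of $G$ and carry different values of $k_n$. Such an interval has interior indices, and by minimality none of them is mapped within $1/m$ of $G$. Hence the segments $[a^m,b^m]$ contain no $G$-time. They increase with $m$, so they lie in a single gap. Their ends are mapped at distance $1/m$ from $G$ and have different indices, a contradiction.
\end{proof}

\section{The winding number of a separately continuous kernel}

In this section $P$ is a weakly compact subset of a separable Hilbert space $Y$. It carries the weak topology, which is metrizable. We are given $\tau\in Y^*$ and a symmetric function $s:P\times P\to\R$ satisfying
\begin{itemize}
\item[(H1)] $s$ is weakly continuous in each variable and uniformly continuous for the norm,
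\item[(H2)] $s(p,p)\ne0$ for all $p\in P$,
\item[(H3)] there is $L>0$ such that $s(p,q)=0$ implies $\|p-q\|\le L|\tau(p)-\tau(q)|$.
\end{itemize}
By (H2) and (H3), the kernel
$$\Theta(p,q)=s(p,q)+i\big(\tau(q)-\tau(p)\big)$$
has no zero. Note that $\Theta(q,p)=\overline{\Theta(p,q)}$. We write $p\prec q$ if $s(p,q)=0$ and $\tau(p)<\tau(q)$, that is, if $\Theta(p,q)$ has argument $\pi/2$. We use two branches of the argument,
$$\arg_1\in\,]-\pi/2,3\pi/2[\qquad\text{and}\qquad\arg_2\in\,]-3\pi/2,\pi/2[.$$
Thus $\arg_1\Theta(p,q)$ is defined unless $q\prec p$, and $\arg_2\Theta(p,q)$ is defined unless $p\prec q$.

\begin{lemma}\label{chain}
There is no infinite sequence $p_1\prec p_2\prec\cdots$ and no infinite sequence $p_1\succ p_2\succ\cdots$ in $P$.
\end{lemma}

\begin{proof}
The sequence $\tau(p_n)$ would be monotone and bounded. By (H3), $p_n$ would converge in norm to some $p\in P$. Then $s(p,p)=\lim s(p_n,p_{n+1})=0$, contrary to (H2).
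\end{proof}

Let $\gamma$ be a path in $P$. For times $u,u',v,v'$ consider the circuit
$$(u,v)\to(u',v)\to(u',v')\to(u,v')\to(u,v).$$
On each of its four sides one variable of $\Theta$ is fixed, so the increment of a lift along that side is defined. The sum of the four increments has the form $2\pi w(u,u';v,v')$, where the \emph{winding number} $w$ belongs to $\Z^*$. It is additive in each of the two ordered pairs. A \emph{rectangle} $J\times J'=[u,u']\times[v,v']$ is \emph{essential} if $w(u,u';v,v')\ne0$. This is unaffected by exchanging $J$ and $J'$, or by replacing $s$ with $-s$. The \emph{image} of the rectangle is $\gamma J\cup\gamma J'$.

Suppose that $I$ and $I'$ are order-convex and that $I\times I'$ contains no essential rectangle. Then we can choose lifts $H(u,\cdot)$ of $\Theta(\gamma u,\cdot)$ for $u\in I$, and lifts $H(\cdot,v)$ of $\Theta(\cdot,\gamma v)$ for $v\in I'$, which agree on $I\times I'$. To do so, fix $(u_0,v_0)\in I\times I'$ and a lift $H(\cdot,v_0)$. Normalize each $H(u,\cdot)$ at $v_0$, and then each $H(\cdot,v)$ at $u_0$. We call $H$ a \emph{joint lift}. It is unique up to a constant in $2\pi\Z^*$.

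The next lemma is the main step.

\begin{lemma}\label{key}
Let $J\times J'$ be an essential rectangle with image $Q$. Let $G\subseteq P$ be closed and nonempty, and let $V$ be a neighbourhood of $G$ such that
\begin{itemize}
\item[(i)] if $p\in V$ and $p\prec q$, then $q\in V$,
\item[(ii)] $s(p,g)>0$ for all $p\in V\cap Q$ and $g\in G$.
\end{itemize}
Then $J\times J'$ contains an essential rectangle one of whose sides has no $G$-time.
\end{lemma}

\begin{proof}
Assume the contrary. In particular, both $J$ and $J'$ contain $G$-times. By (i) and (ii),
\begin{equation}\label{max}
g\prec p\ \text{ holds for no } g\in G \text{ and } p\in Q.
\end{equation}
If $J$ consisted of $G$-times only, then $\arg_2\Theta$ would be defined on the whole rectangle, and the winding number would be $0$. So $J$ has gaps, and by symmetry so does $J'$.

Let $I\subseteq J$ and $I'\subseteq J'$ be gaps, and let $H$ be a joint lift for $I\times I'$. By \eqref{max}, the functions $\arg_1\Theta(\gamma u,\cdot)$ and $\arg_2\Theta(\cdot,\gamma v)$ are defined on neighbourhoods of $G$. For $u\in I$, let $k_u$ be the index of $H(u,\cdot)$ relative to the first. For $v\in I'$, let $l_v$ be the index of $H(\cdot,v)$ relative to the second.

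Let $u,u'\in I$, $v\in I'$, and let $g'\in J'$ be a $G$-time. We have $w(u,u';v,g')=0$ by assumption. So $H(u',g')-H(u,g')$ is the increment of a lift of $\Theta(\cdot,\gamma g')$ from $u$ to $u'$. By \eqref{max}, this is the increment of $\arg_1\Theta(\cdot,\gamma g')$. Hence $k_u(g')=k_{u'}(g')$. Lemma \ref{gap}(b), applied to the lift $H(u,\cdot)-H(u',\cdot)$, shows that $k_u=k_{u'}$ near $G$ on $J'$. Similarly, $l_v=l_{v'}$ near $G$ on $J$, for $v,v'\in I'$.

\smallskip
\emph{Claim. There is one constant which equals $k_u$ near $G$ on $I'$ and equals $l_v$ near $G$ on $I$.}

Suppose first that neither $k_u$ on $I'$ nor $l_v$ on $I$ is constant near $G$. By the intermediate value property, for every $u\in I$ the lift $H(u,\cdot)$ takes a value in $-\pi/2+2\pi\Z^*$ on $I'$. This gives $v\in I'$ with $\gamma v\prec\gamma u$. Likewise, for every $v\in I'$ there is $u\in I$ with $\gamma u\prec\gamma v$. This contradicts Lemma \ref{chain}.

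Exchanging $J$ with $J'$ and $H(u,v)$ with $-H(v,u)$ exchanges $k$ with $-l$. After doing so if necessary, and adding a constant to $H$, we may assume that $l_v=0$ near $G$ on $I$. If the claim fails, one of the following two cases occurs. In each, the condition does not depend on $u$.

\emph{Case 1: $k_u\ge1$ at times of $I'$ arbitrarily near $G$.} Every $H(u,\cdot)$ takes a value greater than $3\pi/2$ on $I'$. By Lemma \ref{gap}(a), every $H(\cdot,v)$ takes a value less than $\pi/2$ on $I$. Start at a point $(u_1,v_0)$ where $H<\pi/2$, and change the two variables alternately. We obtain $u_n\in I$ and $v_n\in I'$ with
$$H(u_n,v_n)=3\pi/2,\qquad H(u_{n+1},v_n)=\pi/2 .$$
Then $\gamma u_1\succ\gamma v_1\succ\gamma u_2\succ\cdots$, contrary to Lemma \ref{chain}.

\emph{Case 2: $k_u\le-1$ at times of $I'$ arbitrarily near $G$.} If $u\in I$ and $\gamma u\in V$, then $s(\gamma u,\cdot)>0$ on a neighbourhood of $G$, by (ii). So $H(u,\cdot)$ takes a value less than $-3\pi/2$ on $I'$. Likewise, if $v\in I'$ and $\gamma v\in V$, then $H(\cdot,v)>-\pi/2$ near $G$ on $I$. Start with $\gamma v_0,\gamma u_1\in V$ and $H(u_1,v_0)>-\pi/2$. We obtain successively
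$$H(u_n,v_n)=-3\pi/2,\qquad H(u_{n+1},v_n)=-\pi/2 .$$
These equalities imply $\gamma u_n\prec\gamma v_n\prec\gamma u_{n+1}$. By (i) all these points lie in $V$, so the construction never stops. This again contradicts Lemma \ref{chain}, and the claim is proved.

\smallskip
The claim holds for every pair of gaps. So Lemma \ref{gap}(c) shows that $k_u$ is constant near $G$ on the whole of $J'$, and $l_v$ on the whole of $J$. The two constants coincide, and we normalize them to $0$.

Let $u\in I$ and $v\in I'$, and let $g\in J$ and $g'\in J'$ be $G$-times. Continue $H$ from $(u,v)$ to $(g,g')$ through $(u,g')$. At $(u,g')$ its value lies in $]-\pi/2,3\pi/2[$, and by \eqref{max} it stays in this interval. Since $s(\gamma g,\gamma g')>0$, it arrives in $]-\pi/2,\pi/2[$. Along the route through $(g,v)$, the last leg stays in $]-3\pi/2,\pi/2[$, and it also arrives in $]-\pi/2,\pi/2[$. Hence $w(u,g;v,g')=0$.

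Any two times of $J$ can be connected by at most two steps, each joining a $G$-time to a time in a gap. The same is true for $J'$. By additivity, $J\times J'$ is not essential, a contradiction.
\end{proof}

\begin{lemma}\label{cut}
Let $J\times J'$ be essential, and let $G\subseteq N\subseteq P$, with $G$ closed and $N$ open. Assume that $p\prec q$ holds for no $p\in N$ and $q\in\gamma J'$. Then $J$ contains a segment $J_1$ without $G$-times such that $J_1\times J'$ is essential.
\end{lemma}

\begin{proof}
Assume the contrary, so that $J$ contains a $G$-time. Let $J'=[v,v']$. The function $\Theta(\cdot,\gamma v')/\Theta(\cdot,\gamma v)$ has on $N$ the continuous argument
$$\alpha=\arg_2\Theta(\cdot,\gamma v')-\arg_2\Theta(\cdot,\gamma v).$$
Let $k$ be the index of one of its lifts relative to $\alpha$. For $p\in N$, the increment of a lift of $\Theta(p,\cdot)$ over $J'$ equals $\alpha(p)$. Therefore
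$$w(u,u';v,v')=k(u)-k(u')\quad\text{whenever }\gamma u,\gamma u'\in N.$$
So $k$ is constant near $G$ on each gap of $J$, and hence on $J$, by Lemma \ref{gap}(c). Each end of $J$ is either a $G$-time or can be joined, within its gap, to times arbitrarily near $G$. By additivity, $J\times J'$ is not essential, a contradiction.
\end{proof}

\begin{theorem}\label{wind}
Under (H1)--(H3), no path in $P$ has an essential rectangle.
\end{theorem}

\begin{proof}
Suppose that $\gamma$ has one. Call a closed set $F\subseteq P$ \emph{attracting} if, for every open $O\supseteq F$, every essential rectangle contains an essential rectangle with image in $O$. The set $P$ is attracting and the empty set is not. By compactness, the intersection of a chain of attracting sets is attracting. So there is a minimal attracting set $F$.

Apply Lemma \ref{ste} to $F$, with $\delta=1/L$. By (H3),
\begin{equation}\label{mon}
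p\prec q\implies\tau'(p)\le\tau'(q).
\end{equation}
We may assume that $s(p^*,p^*)=3\mu>0$. By (H1) we can choose $\beta_0<\tau'(p^*)$ such that the set $V=\{p\in P:\tau'(p)\ge\beta_0\}$ satisfies
$$|s(p,g)-s(p,p^*)|\le\mu\quad\text{for all }p\in P,\ g\in F\cap V.$$
The open set $O=(P\setminus V)\cup\{p\in P:s(p,p^*)>\mu\}$ contains $F$, and $s(p,g)>0$ for $p\in O\cap V$ and $g\in F\cap V$. Fix $\beta_0<\beta_1<\beta_2<\tau'(p^*)$.

Take any essential rectangle. We shrink it several times, keeping it essential, and we denote it by $J\times J'$ throughout.

First we bring its image into $O$. Then Lemma \ref{key} applies with $G=F\cap\{\tau'\ge\beta_1\}$. After shrinking, and up to exchanging the sides, we have $\gamma J'\cap G=\emptyset$. The compact set $\gamma J'\cap\{\tau'\ge\beta_1\}$ is now disjoint from $F$. As $F$ is attracting, we can shrink until $\gamma J'\subseteq\{\tau'<\beta_1\}$. By \eqref{mon}, Lemma \ref{cut} applies to the sets $\{\tau'\ge\beta_2\}\subseteq\{\tau'>\beta_1\}$. After this step the whole image lies in $\{\tau'<\beta_2\}$.

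Finally, let $O_1$ be an open set containing $F_1=F\cap\{\tau'\le\beta_2\}$. Since $O_1\cup\{\tau'>\beta_2\}$ contains $F$, we can shrink the image into this union, and hence into $O_1$. Thus $F_1$ is attracting. But $p^*\in F\setminus F_1$, which contradicts the minimality of $F$.
\end{proof}

\section{Solution existence in Hilbert spaces}

\begin{theorem}\label{main}
Let $K$ be a nonempty, closed and convex subset of a Hilbert space $X$. Let $\dim Z\le2$ and let $C\subseteq Z$ be a closed, convex and pointed cone with nonempty interior. Consider mappings $A:K\to L(X,Z)$ and $\varphi:K\to Z$ satisfying
\begin{itemize}
\item[(i)] $A$ is uniformly continuous on $K$,
\item[(ii)] $A$ is weakly $C$-monotone of order $2$,
\item[(iii)] $\varphi$ is Lipschitz and $C$-convex.
\end{itemize}
Then problem \eqref{p1} has a solution.
\end{theorem}

\begin{proof}
We look for a solution $(t,x_0)$ of \eqref{sc}. For $i=0,1$ put
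$$E_i(x,y)=\<A_ix,x-y\>+\varphi_i(x)-\varphi_i(y),\qquad D_i(x,y)=E_i(x,y)+E_i(y,x).$$
Then $D_i(x,y)=\<A_ix-A_iy,x-y\>$, and \eqref{sc} reads $E_t(x_0,\cdot)\le0$ on $K$.

\smallskip
\emph{Step 1: reductions.} We may assume that $0\in K$. For a nonempty closed convex $K'\subseteq K$, let $\Phi_{K'}(t,x)$ be the minimizer over $y\in K'$ of
$$\varphi_t(y)+\tfrac12\|y-x+A_tx\|^2.$$
This map is continuous, and its fixed points are the solutions of \eqref{sc} on $K'$. A countable closure construction gives a separable closed convex set $K'\subseteq K$ which contains $0$ and is invariant under all $\Phi_K(t,\cdot)$. On this set $\Phi_{K'}=\Phi_K$. So we may assume that $K$ and $X$ are separable.

Since $K$ is convex, for every $\delta>0$ there is $M_\delta>0$ with
$$\|A_ix-A_iy\|\le\delta+M_\delta\|x-y\|\quad\text{on }K.$$
In particular $A_i$ has at most linear growth. Also, $A_i$ is $2M_\delta$-Lipschitz on a maximal $\delta/M_\delta$-separated subset of $K$. A Kirszbraun extension from this subset differs from $A_i$ by at most $4\delta$. Hence there are Lipschitz maps $A_i^k$ which converge to $A_i$ uniformly on $K$.

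\smallskip
\emph{Step 2: the space of limits.} Choose $\e_k>0$ with $\e_k(\|A_i^k0\|+\Lip A^k_i)\le2^{-k}$, and define
$$j(t,x)=\Big(t,\ x,\ \|x\|^2,\ \varphi_0(x),\ \varphi_1(x),\ \big(\e_kA_i^kx,\ \e_k\<A_i^kx,x\>\big)_{i,k}\Big).$$
This maps $[0,1]\times K$ into a separable Hilbert space $Y$, and it is Lipschitz on bounded sets. Let $\Omega_m$ be the weak closure of $\{j(t,x):\|x\|\le m+1\}$. It is weakly compact and connected. Put $\Omega=\bigcup_m\Omega_m$ and $o=j(0,0)$. Denote the first three coordinates of $p\in\Omega$ by $\tau(p)$, $\xi(p)$ and $|p|^2$, with $|p|\ge0$. Note that $p\in\Omega_m$ whenever $|p|\le m$.

With $A_i^k$ in place of $A_i$, the function $E_i(x,y)$ is a continuous bi-affine function of $j(t,x)$ and $j(t',y)$. As $k\to\infty$, these functions converge uniformly on each $\Omega_m\times\Omega_m$; by separate weak continuity it is enough to check this on the range of $j$. So $E_i$ and $D_i$ extend to $\Omega\times\Omega$. On each $\Omega_m\times\Omega_m$ they are separately weakly continuous and uniformly continuous for the norm. Put
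$$s=D_1-D_0,\qquad d(p,q)^2=|p|^2+|q|^2-2\<\xi(p),\xi(q)\>.$$
On the range of $j$ we have $d=\|x-y\|$. For suitable constants $M$ and $L_m$, the following inequalities hold on the range of $j$. They extend to $\Omega$ by taking weak limits in one variable at a time.
\begin{gather}
\max_iD_i(p,q)\ge c\,d(p,q)^2,\label{i1}\\
|E_i(p,q)|\le M(1+|p|)\,d(p,q),\qquad\big||p|-|q|\big|\le d(p,q),\label{i2}\\
\|p-q\|\le|\tau(p)-\tau(q)|+L_m\,d(p,q)\quad\text{for }p,q\in\Omega_m.\label{i3}
\end{gather}

\smallskip
\emph{Step 3: generalized solutions.} Let
$$S=\{p\in\Omega:E_{\tau(p)}(p,q)\le0\text{ for all }q\in\Omega\}.$$
Each $S\cap\Omega_m$ is weakly compact. Suppose that $p\in S$ and $d(p,p)=0$. Then $|p|=\|\xi(p)\|$, so $x_n\to\xi(p)$ in norm whenever $j(t_n,x_n)$ tends weakly to $p$. Hence $p=j(\tau(p),\xi(p))$, and $(\tau(p),\xi(p))$ solves \eqref{sc}.

From now on we assume that there is no solution. Then $D_{\tau(p)}(p,p)\le0<\max_iD_i(p,p)$ for all $p\in S$. Therefore, on $S$,
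\begin{equation}\label{diag}
s(p,p)\ne0,\qquad s(p,p)>0\text{ if }\tau(p)=0,\qquad s(p,p)<0\text{ if }\tau(p)=1.
\end{equation}

Let $p\in S$, $q\in\Omega$ and $s(p,q)=0$. By \eqref{i1} and \eqref{i2},
$$c\,d(p,q)^2\le D_{\tau(p)}(p,q)\le E_{\tau(p)}(q,p)\le M(1+|q|)\,d(p,q).$$
This bounds $|p|$ in terms of $|q|$. Since $\Omega_m$ is connected, for every $m$ there is $R_m$ such that
\begin{equation}\label{far}
p\in S,\ |p|\ge R_m\implies s(p,q)\,s(p,o)>0\text{ for all }q\in\Omega_m.
\end{equation}
If also $q\in S$, then $E_{\tau(q)}(q,p)\le0$, so $E_{\tau(p)}(q,p)\le(\tau(p)-\tau(q))(E_1-E_0)(q,p)$. Thus
\begin{equation}\label{cone}
p,q\in S,\ s(p,q)=0\implies d(p,q)\le\frac{2M}{c}(1+|q|)\,|\tau(p)-\tau(q)|.
\end{equation}
By \eqref{i3}, \eqref{diag} and \eqref{cone}, each set $P=S\cap\Omega_m$ satisfies (H1)--(H3).

Moreover, $S$ contains no infinite ascending or descending sequence $(p_n)$ for $\prec$. Indeed, \eqref{i2} and \eqref{cone} would give
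$$1+|p_{n+1}|\le(1+|p_n|)\Big(1+\frac{2M}c|\tau(p_{n+1})-\tau(p_n)|\Big).$$
Since $\tau(p_n)$ is monotone in $[0,1]$, the sequence would stay in one $\Omega_m$, contrary to Lemma \ref{chain}.

\smallskip
\emph{Step 4: a path of Galerkin solutions.} Let $y_1=0,y_2,\dots$ be dense in $K$, and let $K_n=\co\{y_1,\dots,y_n\}$. By Lemma \ref{bro}, applied to $\Phi_{K_n}$, there is a compact connected set $\Sigma_n$ of solutions $(t,x)$ of \eqref{sc} on $K_n$ which meets $\{t=0\}$ and $\{t=1\}$.

Put $\sigma(x)=D_1(x,0)-D_0(x,0)$ and fix an integer $m_0>M/c$. If $(t,x)\in\Sigma_n$ and $\|x\|\ge m_0$, then
$$D_t(x,0)\le E_t(0,x)\le M\|x\|<\max_iD_i(x,0).$$
So $\sigma(x)\ne0$ for such points, with $\sigma(x)>0$ if $t=0$ and $\sigma(x)<0$ if $t=1$.

Choose a finite sequence $(t_n(k),x_n(k))$ in $\Sigma_n$ which goes from $t=0$ to $t=1$ in steps of length at most $1/n$. We take the steps so short that $\sigma$ has the same sign at any two consecutive terms which both satisfy $\|x\|\ge m_0$. For $m\ge m_0$, call an index
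\begin{itemize}
\item \emph{$m$-initial} if $t=0$, or if $\|x\|\ge m$ and $\sigma(x)>0$,
\item \emph{$m$-final} if $t=1$, or if $\|x\|\ge m$ and $\sigma(x)<0$.
\end{itemize}
For $m=n,n-1,\dots,m_0$ choose successively nested intervals $[a^m_n,b^m_n]$, each minimal among those with an $m$-initial left end and an $m$-final right end.

We have $\|x_n(k)\|\le m+1$ on $[a^m_n,b^m_n]$. Indeed, minimality gives $\|x_n(k)\|<m$ at the interior indices. If there are no interior indices and one end has norm greater than $m+1$, then both ends have norm at least $m$. The signs of $\sigma$ at the ends are then opposite, which we have excluded.

Thus $\gamma_n(k)=j(t_n(k),x_n(k))$, restricted to $[a^m_n,b^m_n]$, is a path in $\Omega_m$. The segments $J_m=[a^m,b^m]$ increase with $m$; let $I$ be their union. We have $E_{t_n(k)}(x_n(k),y_l)\le0$ for $n\ge l$. By continuity and density, $\gamma I\subseteq S$. Furthermore, either $\tau(\gamma b^m)=1$, or
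\begin{equation}\label{end}
|\gamma b^m|\ge m\quad\text{and}\quad s(\gamma b^m,o)\le0.
\end{equation}
The analogous statement holds for $a^m$, with $\tau=0$ and the opposite sign.

\smallskip
\emph{Step 5: conclusion.} By Theorem \ref{wind}, no $J_m\times J_m$ contains an essential rectangle. So $\Theta$ has a joint lift $H$ on $I\times I$. The function $(u,v)\mapsto-H(v,u)$ is another joint lift. Hence $H(u,v)+H(v,u)$ is constant, and so is $H(u,u)$. It follows that $s(\gamma u,\gamma u)$ has the same sign for all $u\in I$.

Suppose that this sign is positive. In the other case we argue with $-s$ and $a^m$ in place of $s$ and $b^m$. Normalize $H(u,u)=0$. By \eqref{diag} we have $\tau(\gamma b^m)\neq1$, so \eqref{end} holds for all $m\ge m_0$.

Let $u,u'\in I$. By \eqref{far} and \eqref{end}, for large $m$ the function $s(\cdot,\gamma b^m)$ is negative on the image of the segment between $u$ and $u'$. On that segment $H(\cdot,b^m)$ therefore omits the interval $[-\pi/2,\pi/2]$. So $H(u,b^m)$ and $H(u',b^m)$ are both greater than $\pi/2$ or both less than $-\pi/2$.

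Fix $u'$. One of these alternatives occurs at $u'$ for infinitely many $m$. If it is the first, then for every $u\in I$ the lift $H(u,\cdot)$ takes the value $\pi/2$, so there is $v\in I$ with $\gamma u\prec\gamma v$. If it is the second, then for every $u\in I$ there is $v\in I$ with $\gamma v\prec\gamma u$. Either way $S$ contains an infinite ascending or descending sequence for $\prec$. This contradicts Step 3.
\end{proof}

\section{On the sharpness of the hypotheses}

Lipschitz self-maps of a Hilbert ball without approximate fixed points are well known \cite{LS}. We need one with an additional property. It is built by pushing points along a closed ray, an idea of Klee \cite{Kl}. Let $e_0,e_1,\dots$ be the unit vectors of $\ell_2$, and let $\Gamma$ be the polygonal ray
$$\Gamma(\sigma)=\sum_{n\ge0}\min\{1,(2-|\sigma-2n|)^+\}\,e_n,\qquad\sigma\ge0.$$
Its vertices are $e_0,\ e_0+e_1,\ e_1,\ e_1+e_2,\dots$. Each of its points has at most one coordinate outside $\{0,1\}$. Also,
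$$\|\Gamma(\sigma)-\Gamma(\sigma')\|_\infty\ge\tfrac12\min\{|\sigma-\sigma'|,1\}.$$

\begin{lemma}\label{T}
There is a Lipschitz map $T:\ell_2\to\ell_2$, each of whose values is a convex combination of $e_0$ and a point of $\Gamma$, such that
\begin{itemize}
\item[(a)] if $\|x-\theta Tx\|\le1/8$ for some $\theta\in\R$, then $Tx$ lies on $\Gamma$,
\item[(b)] $\|x-Tx\|>1/8$ for all $x$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\bar x_n=(x_n-\sup_{|k-n|\ge2}x_k)^+$. The supremum is nonnegative, so $\bar x_n\le x_n^+$. The vector $\bar x$ is supported on at most two consecutive indices. Hence $\bar x=r\Gamma(\sigma)$ with $r=\|\bar x\|_\infty$, and $\sigma$ is unique when $r>0$.

Take Lipschitz functions $\chi$ and $\nu$ such that $0\le\chi\le1$, $\chi=0$ on $[0,1/8]$, $\chi=1$ on $[1/4,\infty[$, $\nu=-3$ on $[0,1/4]$ and $\nu=3$ on $[3/4,\infty[$. Define
$$Tx=\chi(r)\,\Gamma\big((\sigma+\nu(r))^+\big)+(1-\chi(r))\,e_0 .$$
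The map $x\mapsto\bar x$ is Lipschitz for the supremum norm. Where $r\ge1/16$, the function $\sigma$ is Lipschitz on pairs of points at distance below a fixed constant. As $T$ is bounded, it is Lipschitz. When $r>0$, let $n$ be an index with $\bar x_n=r$, so that $|\sigma-2n|\le1$ and $x_n\ge r$.

(a) Only the case $1/8<r<1/4$ needs proof. Then $x_n>1/8$, so $(Tx)_n\ne0$. Hence $n=0$ or $(\sigma-3)^+>2n-2\ge\sigma-3$. In both cases $\sigma<3$, and $Tx=e_0$.

(b) Suppose that $\|x-Tx\|\le1/8$. By (a), $Tx$ lies on $\Gamma$, so $r\ge7/8-1/8=3/4$. Then $Tx=\Gamma(\sigma+3)$, whose $n$th coordinate is $0$. But $x_n\ge3/4$, a contradiction.
\end{proof}

Note that $\|Tx\|\le\sqrt2$. We show first that the exponent in Theorem \ref{main} is optimal.

\begin{theorem}\label{exp}
Let $K$ be the product of two copies of the unit ball of $\ell_2$, and let $C=\R^2_+$. For every $p>2$ there is a Lipschitz operator $A$ on $K$, weakly $C$-monotone of order $p$, such that \eqref{p1} with $\varphi=0$ has no solution.
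\end{theorem}

\begin{proof}
Let $U$ be an injective, compact, skew-symmetric operator on $\ell_2$. Choose $b$ outside its range, with $\|b\|=1/4$. For $\|x\|\le1$ and $t\in[0,1]$ put
$$V_tx=(t-2\<b,x\>)x+Ux-(1-\|x\|^2)b.$$
This is a conformal Killing field. Expanding, one finds
\begin{equation}\label{conf}
\<V_tx-V_tx',x-x'\>=(t-\<b,x+x'\>)\|x-x'\|^2 .
\end{equation}
Define the Lipschitz functions
$$\kappa(x)=\tfrac12(1-\|x\|^2)\<b,x\>^+\in[0,1/8],\qquad t_*(x)=2\<b,x\>^++\kappa(x)\in[0,1].$$

Take an integer $m\ge1/(p-2)$ and let $n=3m$. Let $\psi:[0,\infty[\,\to[0,1]$ be Lipschitz, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty[$. Put $B\zeta=\psi(\|\zeta\|)(\zeta-T\zeta)$ and
$$W(x,z)=\kappa(x)^{n+2}B\big(z/\kappa(x)^n\big),$$
with $W=0$ where $\kappa=0$. Since $B$ is Lipschitz and has bounded support, $W$ is Lipschitz. For a small $\delta>0$ define $A_t(x,z)=(V_tx,\delta G_t(x,z))$, where
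$$G_t(x,z)=\big(\|z\|^{p-2}+\kappa(x)^3\big)z+2^{p+3}\big(t-t_*(x)\big)W(x,z).$$
This is affine in $t$ and Lipschitz in $(x,z)$.

\emph{Monotonicity.} Consider $(x,z),(x',z')\in K$, labelled so that $\kappa:=\kappa(x)\ge\kappa(x')$. Put $a=\|x-x'\|$ and $h=\|z-z'\|$, and let $D_t$ be the monotonicity expression of $A_t$ on this pair. Below, $c_1,c_2,\dots$ depend neither on the pair nor on $\delta$. The term $\|z\|^{p-2}z$ of $G_t$ contributes at least $2^{2-p}h^p$. The term $\kappa(x)^3z$ contributes at least $\kappa^3h^2-c_1\kappa^2ah$.

If $a\le\kappa^m$, take $t=t_*(x)$. By \eqref{conf}, the first component contributes at least $\kappa a^2/2$. The terms with $W$ contribute at least $-c_2\kappa^2ah$. Since $\kappa^3h^2-(c_1+c_2)\kappa^2ah\ge-c_3\kappa a^2$, for small $\delta$ we get
$$D_t\ge\tfrac14\kappa a^2+\delta2^{2-p}h^p\ge\tfrac14a^p+\delta2^{2-p}h^p .$$

If $a>\kappa^m$, take $t=1$. The first component contributes at least $a^2/2$. The terms with $W$ contribute at least $-c_4\kappa^{n+2}\ge-c_4a^2$, and $\kappa^3h^2-c_1\kappa^2ah\ge-c_5a^2$. For small $\delta$ we get $D_1\ge a^2/4+\delta2^{2-p}h^p$.

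Since $a\le2$ and $\max_iD_i\ge D_t$, the operator $A$ is weakly $C$-monotone of order $p$.

\emph{Unsolvability.} Suppose that $(x,z)$ solves \eqref{sc} for some $t$. If $\|x\|=1$, then $V_tx$ is a multiple of $x$, hence so is $Ux$. This is impossible, as $U$ is skew-symmetric and injective. So $\|x\|<1$ and
$$\mu x+Ux=(1-\|x\|^2)b,\qquad\text{where }\mu=t-2\<b,x\>.$$
Here $x\ne0$, and $\mu\ne0$ by the choice of $b$. Moreover, $\mu\|x\|^2=(1-\|x\|^2)\<b,x\>$. As $t=\mu+2\<b,x\>\ge0$, both $\mu$ and $\<b,x\>$ are positive. It follows that $\kappa=\kappa(x)>0$ and $t-t_*(x)=\mu-\kappa\ge\kappa$.

If $\|z\|=1$, then $G_t(x,z)$ is a positive multiple of $z$, which is impossible for a solution. So $G_t(x,z)=0$. For $\zeta=z/\kappa^n$ this means
$$\theta\zeta+B\zeta=0,\qquad\theta=\frac{\|z\|^{p-2}+\kappa^3}{2^{p+3}(t-t_*(x))\kappa^2}>0.$$
Hence $\zeta$ lies between $0$ and $T\zeta$. Thus $\|\zeta\|\le2$ and $B\zeta=\zeta-T\zeta$. Then $\|z\|^{p-2}\le2^{p-2}\kappa^3$, which gives $\theta\le1/16$ and $\|\zeta-T\zeta\|\le1/8$. This contradicts Lemma \ref{T}(b).
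\end{proof}

\begin{remark}\label{dual}
Theorem \ref{main} cannot be obtained through the dual problem. Take $A$ from Theorem \ref{exp} and put $A^\e_ix=A_ix+\e x$. Theorem \ref{main} applies to $A^\e$ for every $\e>0$, with $\varphi=0$.

Suppose that \eqref{p2} were solvable for $A^\e$ along a sequence $\e\to0$. A weak cluster point $x_0$ of the solutions would solve \eqref{p2} for $A$. Testing at $x_0+\theta(y-x_0)$ and letting $\theta\to0$, we would solve \eqref{p1} for $A$, which is impossible. So for small $\e$ the primal problem for $A^\e$ is solvable and the dual problem is not. In particular, $A^\e$ is not weakly $C$-pseudomonotone in the sense of \cite{L1}, and none of the operators $A^\e_t$ is monotone.
\end{remark}

The restriction on the number of criteria is also needed.

\begin{theorem}\label{three}
Let $K$ be the product of two copies of the ball of radius $2$ in $\ell_2$. There is a contractive family of three Lipschitz self-maps of $K$ such that no convex combination of them has a fixed point. Consequently, Theorem \ref{main} fails for $C=\R^3_+$.
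\end{theorem}

\begin{proof}
Divide $[0,1]$ into $128$ equal cells. Let $\pi_1,\pi_2:[0,1]\to[0,1]$ be continuous and fix the ends of the cells. On each cell, let $\pi_1$ increase linearly on the second fifth and $\pi_2$ on the fourth fifth, and let them be constant elsewhere. Define $T_i$ by applying $\pi_i$ to each coordinate of $Tx$. Since $Tx$ has at most three nonzero coordinates, $\|T_ix\|\le2$ and $\|T_ix-Tx\|\le1/64$.

A point of $\Gamma$ has at most one coordinate outside $\{0,1\}$. Hence
\begin{equation}\label{flat}
Tx\in\Gamma,\ \|Tx-Tx'\|\le1/640\implies T_ix=T_ix'\text{ for some }i\in\{1,2\}.
\end{equation}
Let $\Delta(x)=\min_{0\le\theta\le1}\|x-\theta Tx\|$. Take a Lipschitz function $h$ with values in $[0,1]$, equal to $1$ where $\Delta\le1/32$ and to $0$ where $\Delta\ge1/8$. Choose $\rho\in\,]0,1[$ with $\rho\Lip T\le1/640$, and put $\alpha=\rho^2/128$. Define self-maps of $K$ by
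$$S_0(x,z)=\big(0,\ z+\alpha h(x)(Tz-z)\big),\qquad S_i(x,z)=(T_ix,z),\quad i=1,2.$$

On every pair $(x,z),(x',z')$, one of these maps is nonexpansive. If $\|x-x'\|\ge\rho$, then $S_0$ is, because
$$(\|z-z'\|+8\alpha)^2\le\|z-z'\|^2+\rho^2.$$
The same is true if $h(x)=h(x')=0$. In the remaining case, Lemma \ref{T}(a) and \eqref{flat} show that $S_1$ or $S_2$ is nonexpansive on the pair.

Let $S=\sum\lambda_iS_i$ be a convex combination. Suppose that it moves the first component of $(x,z)$ by at most $1/64$. Then $\|x-(1-\lambda_0)Tx\|\le1/32$. So $h(x)=1$, and Lemma \ref{T}(b) gives $\lambda_0\ge1/16$. The second component is then moved by at least $\alpha/128$. Thus all convex combinations move all points by at least $\alpha/128$. For $k<1$ close to $1$, the family $\{kS_0,kS_1,kS_2\}$ has the required properties.

The operator with components $x\mapsto x-kS_ix$ is weakly $\R^3_+$-monotone of order $2$. By separation, a solution of \eqref{p1} with $\varphi=0$ would be a fixed point of a convex combination of the $kS_i$.
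\end{proof}

\section{On perturbed problems and contractive families}

It is proposed in \cite{L1} to replace an unsolvable problem by a perturbed one. For two criteria, Theorem \ref{main} shows that the Tikhonov perturbation is exactly solvable on every closed convex set.

\begin{corollary}
Let $X$, $K$, $Z$, $C$ and $\varphi$ be as in Theorem \ref{main}, and let $A$ be uniformly continuous and weakly $C$-monotone. For all $\e>0$ and $a\in X$ there is $x_0\in K$ such that
$$\<Ax_0,y-x_0\>+\varphi(y)-\varphi(x_0)+\e\<x_0-a,y-x_0\>e\notin-\inte C,\quad\forall y\in K.$$
In particular, if $K=X$, then the ranges of the maps $x\mapsto x+A_tx$, $t\in[0,1]$, cover $X$.
\end{corollary}

\begin{proof}
The perturbed operator is weakly $C$-monotone of order $2$, with $c=\e$. For the last assertion, take $\varphi=0$ and $\e=1$, and use \eqref{sc}.
\end{proof}

Finally, we obtain a contraction principle for pairs of maps.

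\begin{corollary}\label{fix}
Let $K$ be a nonempty closed convex subset of a Hilbert space, and let $S_0,S_1:K\to K$ be uniformly continuous. Assume that for some $k<1$,
$$\min\{\|S_0x-S_0y\|,\|S_1x-S_1y\|\}\le k\|x-y\|,\quad\forall x,y\in K.$$
Then $(1-t)S_0+tS_1$ has a fixed point for some $t\in[0,1]$.
\end{corollary}

\begin{proof}
The operators $A_ix=x-S_ix$ satisfy \eqref{sm} with $c=1-k$. By Theorem \ref{main}, there are $t$ and $x_0$ with $\<x_0-S_tx_0,y-x_0\>\ge0$ for all $y\in K$. Take $y=S_tx_0$.
\end{proof}

\begin{remark}
Uniform continuity is used to obtain (H1), and to obtain the linear growth needed when $K$ is unbounded. We do not know whether mere continuity suffices in Theorem \ref{main} and Corollary \ref{fix}, nor whether these results extend beyond Hilbert spaces.
\end{remark}

\end{document}
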